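# Dimension Independent Private Risk Bounds by Deleting One Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Thakurta (2014) showed that Gaussian output perturbation learns generalized linear models with an excess risk that does not depend on the dimension. Their theorem assumes a convex Lipschitz loss, features bounded in $L_2$ norm, and no constraint on the output. We give a short, self-contained proof under the same assumptions. Deleting one record barely moves the regularized minimizer and makes it independent of that record, and these two facts suffice. The proof uses no uniform convergence, second sample, or symmetrization.

The same lemma gives risk bounds for objective perturbation and for their sampling algorithm over the simplex in $\mathbb R^p$. For the latter, assume also that the loss is smooth, that the features are bounded in $L_\infty$ norm, and that $\epsilon\le1$. We show that the algorithm can be tuned to be $\epsilon$-differentially private with excess risk $O((\log p)^{3/5}/(\epsilon n)^{2/5})$ on $n$ records, whenever this quantity is at most a constant.

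## 1. Introduction

Output perturbation releases a regularized empirical risk minimizer after adding a Gaussian vector $b$. The length of $b$ grows with the dimension $p$. A linear prediction, however, sees only the scalar $\langle b,x\rangle$, whose size does not depend on $p$. Jain and Thakurta (2014) used this observation to obtain dimension independent risk bounds. Their main result is their Theorem 1.

Their proof bounds the effect of the noise on the empirical objective. It then passes to the population through a uniform convergence theorem of Shalev-Shwartz et al. (2009), which carries most of the difficulty. Along the way, a term $\|\theta_{priv}\|_2^2$ that grows with $p$ appears and has to be cancelled.

**Contributions.**

1. We prove their Theorem 1, for convex Lipschitz losses and $L_2$-bounded features, directly from the definition of strong convexity. The proof is in Section A and cites no learning-theoretic result. It gives explicit constants and holds for all comparators at once.
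2. Under the same assumptions, we obtain the same risk bound for objective perturbation by recentring the regularizer.
3. For the simplex algorithm, with smooth losses and $L_\infty$-bounded features, we remove uniform convergence and Hoeffding's inequality from the analysis. For $\epsilon\le 1$ we improve the rate in $\epsilon n$ from $(\epsilon n)^{-1/3}$ to $(\epsilon n)^{-2/5}$. The improved rate holds under pure privacy, so it does not need strong composition.

**Related work.** The shortest earlier route that we know to Theorem 1 first separates the cost of the noise from the risk of the non-private minimizer, as in Wu et al. (2015) and Arora et al. (2022). It then applies the textbook stability analysis (Shalev-Shwartz & Ben-David, 2014, Chapter 13). That analysis has two parts:

- a perturbation bound for replacing a record;
- a symmetrization identity that expresses the generalization gap by swapping training records with fresh ones.

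We keep the first part, in the form for deleting a record. We dispense with the second, because the centred loss of a record has mean zero at any point computed without that record. The saving over the textbook route is this one step. The saving over the original proof is the whole uniform convergence theorem.

The ingredients are classical. The deletion bound is due to Bousquet and Elisseeff (2002). Leave-one-out risk bounds for regularized methods appear in Zhang (2003), and Feldman and Vondrák (2018) also combine centred losses with leave-one-out estimates. The estimate of the noise is Jain and Thakurta's. Arora et al. (2022) observed that retuning the regularization improves the dependence on $\epsilon$.

On the simplex, our privacy proof starts from the same optimality condition as Jain and Thakurta's. Our sampling estimate is Maurey's empirical method, in the second-order form used by González et al. (2024). Other algorithms attain faster rates on the simplex (Asi et al., 2021; Bassily et al., 2021). Our improvement concerns only the algorithm of Jain and Thakurta.

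## 2. Background and Problem Formulation

A data set $\mathcal D$ consists of $n$ records $(x_i,y_i)$ from a fixed domain, with $x_i\in\mathbb R^p$. In risk bounds, the records are i.i.d. from a distribution $Dist$. Throughout, the loss $\ell(\cdot\,;y)$ is convex and $L$-Lipschitz on $\mathbb R$. Write

$$f_i(\theta)=\ell(\langle\theta,x_i\rangle;y_i),\qquad F(\theta)=\mathbb E_{(x,y)\sim Dist}\,\ell(\langle\theta,x\rangle;y).$$

Subtracting $\ell(0;y)$ changes no minimizer and no excess risk, so we assume $\ell(0;y)=0$.

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal A(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$$

for all events $S$ and all $\mathcal D,\mathcal D'$ that differ in one record. When $\delta=0$ we call it $\epsilon$-differentially private.

Let $\mathcal C\subseteq\mathbb R^p$ be closed and convex. A function $\Psi$ on $\mathcal C$ is $\lambda$-strongly convex for a norm $\|\cdot\|$ if, for $a,\theta\in\mathcal C$ and $t\in[0,1]$,

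$$\Psi((1-t)a+t\theta)\le(1-t)\Psi(a)+t\Psi(\theta)-\tfrac\lambda2t(1-t)\|\theta-a\|^2 .$$

If $a$ minimizes $\Psi$, the left side is at least $\Psi(a)$. Rearranging, dividing by $t$ and letting $t\to0$ gives

$$\Psi(\theta)-\Psi(a)\ge\tfrac\lambda2\|\theta-a\|^2. \tag{1}$$

Given $\lambda>0$ and a continuous, $1$-strongly convex regularizer $r$, define

$$\Phi=\sum_{i=1}^nf_i+\lambda r,\qquad \hat\theta=\arg\min_{\mathcal C}\Phi,\qquad J=F+\frac\lambda nr,\qquad J^*=\min_{\mathcal C}J .$$

We use two settings.

| Setting | $\mathcal C$ | Norm | $r(\theta)$ | Features | $G$ |
|---|---|---|---|---|---|
| Euclidean | $\mathbb R^p$ | $L_2$ | $\frac12\Vert\theta\Vert_2^2$ | $\Vert x\Vert_2\le R_2$ | $LR_2$ |
| Simplex | probability simplex $\Delta$ | $L_1$ | $\log p+\sum_j\theta_j\log\theta_j$ | $\Vert x\Vert_\infty\le R_\infty$ | $LR_\infty$ |

In both settings, each $f_i$ and $F$ is convex and $G$-Lipschitz. On the simplex, $0\le r\le\log p$, and strong convexity of $r$ follows from Pinsker's inequality, $\mathrm{KL}(\theta\,\|\,\theta')\ge\frac12\|\theta-\theta'\|_1^2$. For a fixed regularizer, the empirical minimizers below are unique and lie in a bounded set that does not depend on the data. All expectations are therefore finite.

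## 3. Risk Bounds without Dependence on the Dimension

In this section we use the Euclidean setting and let $b\sim\mathcal N(0,\sigma^2I_p)$ be independent of the data. For $\epsilon>0$ and $\delta\in(0,1)$, put

$$s=\frac{\sqrt{\log(1/\delta)+\epsilon}}{\epsilon}.$$

**Theorem 1 (Output perturbation).** *Let $\theta_{priv}=\hat\theta+b$. For any $\lambda,\sigma>0$, with probability at least $2/3$ over the data and $b$,*

$$F(\theta_{priv})-F(u)\le\frac{\lambda\|u\|_2^2}{2n}+\frac{6G^2}\lambda+3G\sigma\qquad\text{for all }u\in\mathbb R^p. \tag{2}$$

*In particular, let $\|\theta^*\|_2\le B$ with $B>0$, and take $\lambda=G\sqrt n/B$ and $\sigma=cGs/\lambda$ for a constant $c>0$. With the same probability,*

$$F(\theta_{priv})-F(\theta^*)\le(7+3cs)\,\frac{LR_2B}{\sqrt n}. \tag{3}$$

*The algorithm is $(\epsilon,\delta)$-differentially private whenever $\sigma\ge4Gs/\lambda$.*

For $\epsilon\le1$ we have $s\ge1$. Taking $B=\|\theta^*\|_2$ in (3) then gives Jain and Thakurta's bound,

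$$O\!\left(\frac{LR_2\|\theta^*\|_2\sqrt{\log(1/\delta)+\epsilon}}{\epsilon\sqrt n}\right).$$

For large $\epsilon$, the additional term $LR_2B/\sqrt n$ in (3) is the non-private error, which their proof also incurs. Since $u$ is arbitrary, $\theta^*$ may be the minimizer of either $F$ or $J$.

Taking instead $\lambda=G\sqrt{n(1+s)}/B$ and $\sigma=4Gs/\lambda$ in (2) gives $13GB\sqrt{(1+s)/n}$. This recovers the $1/\sqrt{\epsilon n}$ rate of Arora et al. (2022).

**Theorem 2 (Risk of objective perturbation).** *Bound (2) also holds, with probability at least $2/3$, for*

$$\theta_{priv}=\arg\min_{\theta\in\mathbb R^p}\ \Phi(\theta)+\lambda\langle b,\theta\rangle .$$

Theorem 2 concerns risk only. The usual privacy guarantees for objective perturbation need further conditions on the loss (Chaudhuri et al., 2011).

## 4. Private Learning over the Simplex

In this section we use the simplex setting. We also assume that $\ell(\cdot\,;y)$ has an $L_g$-Lipschitz derivative $\ell'$, and we put $\beta=L_gR_\infty^2$ and $\kappa=n\beta/\lambda$.

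Jain and Thakurta's algorithm draws indices $j_1,\dots,j_m$ independently from the probability vector $\hat\theta$. It outputs $\theta_{priv}=\frac1m\sum_ke_{j_k}$, where $e_j$ is the $j$-th standard basis vector.

**Theorem 3 (Privacy).** *Each index is $\epsilon_0$-differentially private, where*

$$\epsilon_0=\frac{2G}{\lambda}\left(2+\sqrt\kappa\right).$$

*Hence $\theta_{priv}$ is $m\epsilon_0$-differentially private.*

Their inequality (18) has $\kappa$ in place of $\sqrt\kappa$. Our bound is at least as strong when $\kappa\ge1$, and it is within a factor $9/8$ of theirs otherwise. Strong composition can be applied to it exactly as in their paper, but we will not need this.

**Theorem 4 (Utility).** *Let $\theta^*$ minimize $F$ over $\Delta$. For any $\lambda>0$ and integer $m\ge1$,*

$$\mathbb E\,F(\theta_{priv})-F(\theta^*)\le\frac{2G^2}\lambda+\frac{\lambda\log p}n+\min\left\{\frac G{\sqrt m},\frac\beta{2m}\right\}. \tag{4}$$

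*Let $\Lambda=\max\{1,\log p\}$, $K=G+\beta$ and $\rho=\Lambda^{3/5}(\epsilon n)^{-2/5}$. Suppose $\epsilon\le1$ and $\rho\le1$, and take $m=\lceil1/\rho\rceil$ and $\lambda=10K\rho n/\Lambda$. Then $\theta_{priv}$ is $\epsilon$-differentially private, and its expected excess risk is at most $11K\rho$.*

*With probability at least $2/3$, the excess risk is at most three times the respective bound.*

Bound (4) implies their Lemma 2 for every $m$ and $\lambda$, and so it implies their utility guarantee. Under their choice of $\lambda$, the term $\lambda\log p/n$ alone equals $(\log p)^{2/3}(\epsilon n)^{-1/3}$. If $\rho>1$, any fixed point of $\Delta$ already has excess risk at most $2G\le2K\rho$.

## A. Proofs of the Dimension Independent Bounds (Theorems 1 and 2)

We begin with a lemma about the non-private minimizer. It holds for any $\mathcal C$, norm and regularizer as in Section 2, provided the losses are convex and $G$-Lipschitz. Let $\hat\theta_{-i}$ be the minimizer of $\Phi-f_i$ over $\mathcal C$.

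**Lemma 1.** *For every data set and every $i$, we have $\|\hat\theta-\hat\theta_{-i}\|\le G/\lambda$. For i.i.d. data, $\mathbb E\,J(\hat\theta)-J^*\le2G^2/\lambda$.*

*Proof.* Both $\Phi$ and $\Phi-f_i$ are $\lambda$-strongly convex. Apply (1) to each at the other's minimizer, and add:

$$\lambda\|\hat\theta-\hat\theta_{-i}\|^2\le f_i(\hat\theta_{-i})-f_i(\hat\theta)\le G\|\hat\theta-\hat\theta_{-i}\|.$$

This proves the first claim.

Since $\hat\theta_{-i}$ is independent of record $i$, we have $\mathbb E\,(F-f_i)(\hat\theta_{-i})=0$. The function $F-f_i$ is $2G$-Lipschitz, so

$$\mathbb E\,(F-f_i)(\hat\theta)\le2G^2/\lambda.$$

Now $\sum_i(F-f_i)=nJ-\Phi$. Summing over $i$ gives, for every fixed $u\in\mathcal C$,

$$n\,\mathbb E\,J(\hat\theta)-\frac{2nG^2}\lambda\le\mathbb E\,\Phi(\hat\theta)\le\mathbb E\,\Phi(u)=nJ(u).\qquad\square$$

*Proof of Theorem 1.* Let $N(b)=L\,\mathbb E_x|\langle b,x\rangle|$. Shifting any parameter by $\pm b$ raises $F$ by at most $N(b)$. For fixed $x$ we have $\langle b,x\rangle\sim\mathcal N(0,\sigma^2\|x\|_2^2)$, so $\mathbb E\,N(b)\le G\sigma$.

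Put $Z=J(\hat\theta)-J^*+N(b)$. Since $F\le J$, for every $u$,

$$F(\hat\theta+b)\le J(\hat\theta)+N(b)=J^*+Z\le F(u)+\frac{\lambda\|u\|_2^2}{2n}+Z .$$

The variable $Z$ is nonnegative, and Lemma 1 gives $\mathbb EZ\le2G^2/\lambda+G\sigma$. Markov's inequality yields (2). Substituting $\lambda$ and $\sigma$ yields (3).

The privacy claim is the standard Gaussian calculation. Two neighbouring data sets coincide after one deletion, so Lemma 1 puts their minimizers within $2G/\lambda$ of each other. The log-likelihood ratio of the output is therefore distributed as $\mathcal N(\mu^2/2,\mu^2)$, with $\mu\le2G/(\lambda\sigma)\le1/(2s)$. Its mean is at most $\epsilon/8$, so it exceeds $\epsilon$ with probability at most

$$\exp\left(-2s^2(7\epsilon/8)^2\right)\le\delta.$$

This implies $(\epsilon,\delta)$-differential privacy. $\square$

*Proof of Theorem 2.* Condition on $b$. Completing the square shows that $\theta_{priv}$ is the minimizer $\hat\theta$ for the regularizer $r(\theta)=\frac12\|\theta+b\|_2^2$. Define $J$, $J^*$ and $Z$ with this regularizer. For every $u$,

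$$F(\theta_{priv})\le J^*+Z-N(b)\le J(u-b)+Z-N(b)\le F(u)+\frac{\lambda\|u\|_2^2}{2n}+Z .$$

Lemma 1, applied for each $b$, again gives $\mathbb EZ\le2G^2/\lambda+G\sigma$. Markov's inequality finishes the proof. $\square$

## B. Proofs for the Simplex

### B.1. Proof of Privacy (Theorem 3)

*Proof.* The function $t\log t$ has slope $-\infty$ at $0$, while the losses have bounded slope. Hence all coordinates of $\hat\theta$ are positive, and $\nabla\Phi(\hat\theta)$ is a multiple of the all-ones vector $\mathbf 1$.

Let $\hat\theta'$ be the minimizer after the first record is replaced by $(x_1',y_1')$. Put $w=\hat\theta-\hat\theta'$ and $h_j=\log(\hat\theta_j/\hat\theta'_j)$. Subtracting the two optimality conditions gives

$$\lambda h+v+\sum_{i\ge2}a_ix_i=\nu\mathbf 1 \tag{5}$$

for some $\nu\in\mathbb R$, where

$$a_i=\ell'(\langle\hat\theta,x_i\rangle;y_i)-\ell'(\langle\hat\theta',x_i\rangle;y_i),$$

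$$v=\ell'(\langle\hat\theta,x_1\rangle;y_1)\,x_1-\ell'(\langle\hat\theta',x'_1\rangle;y'_1)\,x'_1.$$

Note that $\|v\|_\infty\le2G$. We take the inner product of (5) with $w$ and use three facts:

- $\langle\mathbf 1,w\rangle=0$.
- $\langle h,w\rangle=\mathrm{KL}(\hat\theta\|\hat\theta')+\mathrm{KL}(\hat\theta'\|\hat\theta)\ge\|w\|_1^2$, by Pinsker's inequality.
- $a_i^2\le L_ga_i\langle x_i,w\rangle$, because $\ell'$ is nondecreasing and $L_g$-Lipschitz.

Together they give

$$\sum_{i\ge2}a_i^2\le L_g\left(2G\|w\|_1-\lambda\|w\|_1^2\right)\le\frac{L_gG^2}\lambda .$$

By Cauchy–Schwarz, $\|\sum_{i\ge2}a_ix_i\|_\infty\le G\sqrt\kappa$. So (5) places every $h_j$ in one interval of length $2G(2+\sqrt\kappa)/\lambda=\epsilon_0$.

This interval contains $0$, since $\hat\theta$ and $\hat\theta'$ both sum to one. Thus $|h_j|\le\epsilon_0$ for all $j$. For $m$ independent indices the likelihood ratios multiply, which gives $m\epsilon_0$. $\square$

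### B.2. Proof of Utility (Theorem 4)

*Proof.* Fix the data and a test point $(x,y)$, and let $\xi=\langle\theta_{priv}-\hat\theta,x\rangle$. This is a centred average of $m$ independent variables in $[-R_\infty,R_\infty]$. Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2\le R_\infty^2/m$.

With $t=\langle\hat\theta,x\rangle$, the Lipschitz and smoothness assumptions give

$$\ell(t+\xi;y)-\ell(t;y)\le\min\left\{L|\xi|,\ \ell'(t;y)\,\xi+\tfrac{L_g}2\xi^2\right\}.$$

Taking expectations, sampling raises $F$ by at most $\min\{G/\sqrt m,\ \beta/(2m)\}$ on average. By Lemma 1 and $0\le r\le\log p$,

$$\mathbb E\,F(\hat\theta)\le\mathbb E\,J(\hat\theta)\le F(\theta^*)+\frac{\lambda\log p}n+\frac{2G^2}\lambda .$$

Adding the two bounds proves (4).

Now take the stated parameters. From $1/n=\epsilon\rho^{5/2}/\Lambda^{3/2}$ and $\rho\le1\le\Lambda$, we get

$$\frac1\lambda\le\frac{\epsilon\rho}{10K},\qquad\frac{\sqrt n}{\lambda^{3/2}}=\frac{\epsilon\rho}{(10K)^{3/2}} .$$

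Since $G,\beta\le K$,

$$\epsilon_0=\frac{4G}\lambda+\frac{2G\sqrt{\beta n}}{\lambda^{3/2}}\le\epsilon\rho\left(\frac4{10}+\frac2{10^{3/2}}\right)\le\frac{\epsilon\rho}2 .$$

As $m\le2/\rho$, Theorem 3 gives $\epsilon$-differential privacy.

The three terms of (4) are at most $G\rho/5$, $10K\rho$ and $\beta\rho/2$, so their sum is at most $11K\rho$. Finally, $\theta_{priv}\in\Delta$, so its excess risk is nonnegative. Markov's inequality gives the statements with probability $2/3$. $\square$

## References

Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. *NeurIPS*, 2022. arXiv:2205.03014.

Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021. arXiv:2103.01516.

Bassily, R., Guzmán, C., and Menart, M. Differentially private stochastic optimization: New results in convex and non-convex settings. *NeurIPS*, 2021. arXiv:2107.05585.

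Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2:499–526, 2002.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 12:1069–1109, 2011.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018. arXiv:1812.09859.

González, T., Guzmán, C., and Paquette, C. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.

Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. *ICML*, PMLR 32(1):476–484, 2014.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

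Wu, X., Fredrikson, M., Wu, W., Jha, S., and Naughton, J. F. Revisiting differentially private regression: Lessons from learning theory and their consequences. arXiv:1512.06388, 2015.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.
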